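\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Setting}
\newcommand{\bbx}{\mathbf{X}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\pa}{\texttt{pa}}
\newcommand{\ch}{\texttt{ch}}
\newcommand{\an}{\texttt{an}}

\title{\bf When Is Greedy Markov Boundary Search Exact?\\ Graphical Criteria for the $\delta$-Markov Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the greedy algorithm FOCI finds the Markov boundary of a response in a causal graph. The guarantees for DAG-FOCI~\cite{atb} rest on a condition called the $\delta$-Markov Gap, known to hold when the neighborhood of the response is a tree. We determine all graphs on which it holds for every faithful distribution, and all graphs on which it holds for every faithful linear Gaussian model. Each class is described by two forbidden patterns, and the second class is strictly larger. In particular, the population version of DAG-FOCI identifies multiple parents whenever every cycle has at least four colliders. For an arbitrary graph, we characterize the sequences of variables that FOCI can select, and we show that deciding whether it can select a given variable is NP-complete.
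\end{abstract}

\section{Introduction}

A search for the direct causes of a response often starts from its Markov boundary, the smallest set of variables that makes all the others redundant for prediction. The simplest way to look for this set is forward selection, which repeatedly adds the variable that improves prediction most. However, a variable outside the boundary may summarize several of its members and so predict better than any one of them. Forward selection then makes a mistake that no amount of data will correct.

Azadkia, Taeb and B\"uhlmann~\cite{atb} base their causal discovery method DAG-FOCI on the non-parametric forward selection algorithm FOCI~\cite{ac}. They exclude such mistakes by assuming a `$\delta$-Markov Gap'. They show that the gap holds when no cycle contains two members of the boundary, and they give a four-node example in which it fails. Since the method is meant for unknown functional forms and errors, one would like to know when the causal graph alone guarantees the gap.

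This paper answers that question. There are two obstructions. A \emph{mixer} allows an outside variable to equal the sum of two boundary variables. A \emph{relay} passes one signal through outside nodes, so that several boundary variables share it. The gap holds for all faithful distributions if and only if there is no mixer and no relay between two boundary variables. It holds for all faithful linear Gaussian models if and only if there is no mixer and no relay among three. On every other graph, some faithful distribution in the respective class makes FOCI select a false variable.

Both classes reach well beyond trees. The first contains graphs with $p$ nodes and order $p^{4/3}$ edges, in which every node has the gap. The second contains the graph of the counterexample in~\cite{atb}. For graphs without the gap, we describe exactly which sequences FOCI can select.

The paper is organized as follows. Section~\ref{sec:runs} characterizes the selections of FOCI on an arbitrary graph. Section~\ref{sec:gap} gives the criterion for the gap and its consequence for DAG-FOCI. Section~\ref{sec:gauss} treats linear Gaussian models. Examples are in Section~\ref{sec:ex}, and open directions in Section~\ref{sec:disc}. Proofs are in the appendix.

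\subsection{Related Work}

Most Markov boundary algorithms accept false inclusions and remove them in a backward phase~\cite{iamb,fbed,lee}. Guarantees for a forward phase alone are of two kinds. Some impose numerical conditions on the covariance matrix~\cite{tropp,zhang}, or correlation decay together with large girth~\cite{netrapalli}. Others use the graph. Besides \cite[Lemma~3.2]{atb}, the closest result of this kind is due to Gao and Aragam~\cite{gao}, who show that a forward search based on mutual information suffices on polytrees. These graphical conditions are sufficient. To our knowledge, no necessary and sufficient one was known, in either the non-parametric or the Gaussian case. Chaudhuri~\cite{chaudhuri} gives sufficient graphical conditions for ordering Gaussian partial correlations.

We borrow three ideas. Restricting separators to ancestral sets follows Tian, Paz and Pearl~\cite{tian}. Copying bits along a path and taking parities at its colliders is a standard way to prove the completeness of $d$-separation, a theorem for which see~\cite{gvp,meek}. That a node tied to many neighbors of the response can mislead a greedy search is familiar from the diamond network in~\cite{ray}.

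\subsection{Notations and Definitions}

Let $D$ be a directed acyclic graph (DAG) on $[p]\cup\{Y\}$, whose nodes carry real random variables $\bbx_1,\dots,\bbx_p,Y$. We write $\pa$, $\ch$ and $\an$ for parents, children and ancestors, and count each node as its own ancestor. Braces around single nodes are often omitted. Paths and cycles are taken in the skeleton unless stated otherwise. A \textbf{collider} of a path or cycle is a node into which two of its edges point. A path without colliders has a unique \textbf{top}, the node into which none of its edges points.

The \textbf{family} of $v$ is $v\cup\pa(v)$. The \textbf{moral graph} joins any two members of a family. For $B\subseteq[p]$, let $\mathcal G(B)$ be the moral graph of the subgraph of $D$ induced by $\an(Y\cup B)$. A distribution is \textbf{Markov} to $D$ if every $d$-separation is a conditional independence, and \textbf{faithful} if the converse holds as well.

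Let $M$ be the set of neighbors of $Y$ in the moral graph of $D$, that is, its parents, its children and the other parents of its children. Under faithfulness, $M$ is the Markov boundary of $Y$. Nodes not in $M\cup Y$ are called \textbf{outside}. We often use that neither $Y$ nor a child of $Y$ has an outside parent.

With $\mu$ the law of $Y$, the predictive power of $S\subseteq[p]$ is measured in~\cite{ac} by
\[
Q(S)=\int\var\big(\pp(Y\ge t\mid\bbx_S)\big)\,d\mu(t).
\]
The population version of FOCI starts from $S=\emptyset$. It adds a node $j$ that maximizes the gain $Q(S\cup j)-Q(S)$, and repeats this as long as the largest gain is positive. Any sequence obtained in this way, with arbitrary tie-breaking, is a \textbf{run}.

\begin{defn}
A faithful distribution has the \textbf{Markov gap} at $Y$ if, for every $S\subsetneq M$ and every outside node $j$,
\[
Q(S\cup j)<q(S):=\max_{i\in M\setminus S}Q(S\cup i).
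\]
\end{defn}
This says that Assumption (A.3) of~\cite{atb} holds for some $\delta>0$.

\section{The possible runs of FOCI}\label{sec:runs}

\subsection{Comparing two sets of predictors}

Each step of FOCI compares values of $Q$. We first determine which comparisons are decided by the graph. Say that $A\subseteq[p]$ \textbf{screens} $B\subseteq[p]$ if every path in $\mathcal G(B)$ from $Y$ to a node of $B$ contains a node of $A$, possibly its last one.

\begin{thm}\label{compare}
If $A$ screens $B$, then $Q(A)\ge Q(B)$ for every distribution Markov to $D$. If none of $A_1,\dots,A_m$ screens $B$, there is a faithful distribution with finite support for which $Q(B)>\max_kQ(A_k)$.
\end{thm}

\subsection{From comparisons to runs}

For a sequence $j_1,\dots,j_r$ of distinct nodes of $[p]$, write $S_t=\{j_1,\dots,j_t\}$. Call the sequence \textbf{admissible} if, for every $t\le r$, the nodes $j_t$ and $Y$ are adjacent, or are joined by two paths with disjoint interiors, in the graph $\mathcal G(S_t)-S_{t-1}$.

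\begin{thm}\label{runs}
Under a faithful distribution every run is admissible. Conversely, for every admissible sequence there is a faithful distribution with finite support under which every run begins with that sequence.
\end{thm}

Thus a run never leaves the blocks (biconnected components) of the moral graph that contain $Y$. This bounds the size of its output with no assumption on the strength of the dependencies. Within these blocks the possibilities are intricate, because a selected node opens colliders and also blocks paths.

\begin{thm}\label{np}
Given $D$, $Y$ and $j$, it is NP-complete to decide whether some faithful distribution has a run that contains $j$. This holds even if $Y$ has two parents and no children.
\end{thm}

These population statements determine what FOCI does on large samples.

\begin{lmm}\label{sample}
For any distribution, almost surely for all large $n$, the sequence that FOCI selects from $n$ independent observations begins with a run.
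\end{lmm}

No smoothness or tail condition is needed here. We make no claim that the sample algorithm stops at the end of the run, where all population gains vanish.

\section{Graphical Guarantees for the Markov Gap}\label{sec:gap}

Although it is hard to decide whether FOCI can make a particular mistake, it is easy to decide whether it can make any. An \textbf{ear} is a path whose ends are distinct members of $M$ and whose interior nodes, if any, are outside.

\begin{defn}
A \textbf{mixer} is one of the following:
\begin{enumerate}
\item[(m1)] an ear with exactly one collider;
\item[(m2)] an ear without colliders together with an edge $u\to v$, where $v$ is a node of the ear other than its top, and $u$ is an outside node not on the ear.
\end{enumerate}
\end{defn}

\begin{defn}
A \textbf{$k$-relay} is a subtree of the skeleton with $k$ leaves and at least one other node, such that the leaves lie in $M$, the other nodes are outside, and no two of its edges point into the same node.
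\end{defn}

For $a,b\in M$ and outside $j$, the smallest mixers are $a\to j\leftarrow b$ and $j\to a\leftarrow b$. The smallest $2$-relays are $a\leftarrow j\to b$ and $a\to j\to b$. In general, a $2$-relay is an ear with nonempty interior and no collider. Every $3$-relay contains a $2$-relay.

\begin{thm}\label{gap}
For any DAG $D$ and node $Y$, the following are equivalent.
\begin{enumerate}
\item[(i)] Every faithful distribution has the Markov gap at $Y$.
\item[(ii)] Under every faithful distribution, every run selects exactly $M$.
\item[(iii)] There is no mixer and no $2$-relay.
\item[(iv)] For each outside node $j$, some $N\subseteq M$ with $|N|\le1$ $d$-separates $j$ from $(M\cup Y)\setminus N$.
\end{enumerate}
\end{thm}

Condition (iv) can be checked in polynomial time. Together with Lemma~\ref{sample}, the theorem gives a dichotomy. If (iv) holds, then under every faithful distribution the first $|M|$ variables selected by FOCI are almost surely $M$ for all large $n$. If (iv) fails, then under some faithful distribution FOCI almost surely selects an outside variable for all large $n$.

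\subsection{Beyond tree-neighborhoods}

The tree-neighborhood property of~\cite{atb} forbids all cycles through two members of $M$. Only those with few colliders matter.

Recall the second stage of DAG-FOCI, as implemented in \cite[Algorithm~3]{atb}. It joins two members of $M$ if each is in the Markov boundary of the other, and keeps the connected components whose members are pairwise independent. If exactly one kept component has more than one member, that component is the output. The population version uses runs of FOCI and error-free independence tests.

\begin{cor}\label{four}
Let the distribution be faithful to $D$.
\begin{enumerate}
\item[(a)] If every cycle through two members of $M$ has at least four colliders, then the Markov gap holds at $Y$.
\item[(b)] If every cycle of $D$ has at least four colliders, then the gap holds at every node, and the population version of DAG-FOCI returns $\pa(Y)$ for every $Y$ with at least two parents.
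\end{enumerate}
\end{cor}

Three colliders do not guarantee the gap: the cycle
\[
Y\to c\leftarrow a\to j\leftarrow b\to c'\leftarrow Y
\]
contains a mixer. Part (b) covers every bipartite graph of girth at least eight whose edges are directed from one side to the other. Such graphs can have order $p^{4/3}$ edges~\cite{benson}, whereas a polytree has $p$.

\section{Extension to linear Gaussian models}\label{sec:gauss}

The discussion in~\cite{atb} asks how restrictions on the functional forms and errors bear on the gap condition. We consider linear structural equations with independent centered Gaussian errors of positive variance. Here $Q(S)$ is a strictly decreasing function of $\var(Y\mid\bbx_S)$, so the runs of FOCI are those of classical forward stepwise regression.

\begin{thm}\label{gauss}
For any DAG $D$ and node $Y$, the following are equivalent.
\begin{enumerate}
\item[(i)] Every faithful linear Gaussian model has the Markov gap at $Y$.
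\item[(ii)] In every faithful linear Gaussian model, every run selects exactly $M$.
\item[(iii)] There is no mixer and no $3$-relay.
\end{enumerate}
If (iii) fails, then every run contains an outside node for all parameters in a nonempty open set.
\end{thm}

By Theorem~\ref{gap}, the harmlessness of $2$-relays cannot follow from conditional independence alone. Its source is a reflection argument. Under (iii), if $w$ is an interior node of a $2$-relay with ends $a,b$, then for $S\subseteq M\setminus\{a,b\}$,
\[
\var(Y\mid\bbx_{S\cup w})\ \ge\ \min\big\{\var(Y\mid\bbx_{S\cup a}),\ \var(Y\mid\bbx_{S\cup b})\big\}.
\]
Which end does the job depends on the parameters.

Condition (iii) can also be checked in polynomial time. Each pattern consists of a bounded number of directed paths that meet only at their ends, and such systems can be found in polynomial time in a DAG~\cite{fhw}.

\section{Examples}\label{sec:ex}

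\begin{ex}
Let $Y$ have parents $1,\dots,k$, which have a single common parent $j$. For $k=2$ this is the graph in \cite[Appendix~B]{atb}, where nonlinear equations violate the gap. It has a $2$-relay, but no mixer and no $3$-relay. Hence no faithful linear Gaussian model on it violates the gap. For $k=3$, take all coefficients and error variances equal to one. Then $\var(Y\mid\bbx_j)=4$ and $\var(Y\mid\bbx_i)=5$ for $i\le3$, so $j$ is selected first.
\end{ex}

\begin{ex}
In the second simulation of~\cite{atb}, the response $\bbx_5$ has boundary $\{2,3,4,6,7\}$, and node $1$ is a parent of $2$, $3$ and $4$. This is a $3$-relay. The gap assumed in \cite[Theorem~3.5]{atb} therefore depends there on the particular equations, and it would do so even if they were linear.
\end{ex}

\begin{ex}
Let $\pa(Y)=\{1,2\}$, and let each of $3,\dots,p$ be a parent of both $1$ and $2$. The sequence $p,p-1,\dots,1$ is admissible. Under some faithful distribution, FOCI thus selects all $p-2$ false variables before either true one.
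\end{ex}

\section{Discussion}\label{sec:disc}

We characterized the graphs on which greedy Markov boundary search is always exact, both for unrestricted and for linear Gaussian structural equations. Several questions remain. First, intermediate classes, such as linear equations with non-Gaussian errors, may have criteria of their own. By our two theorems, they can differ only on graphs that have a $2$-relay but no mixer and no $3$-relay. Second, we do not have a Gaussian analogue of Theorem~\ref{runs}. Finally, our criteria decide whether the gap is positive. Its size, which affects the sample size required, depends on the distribution.

\appendix
\section{Proofs}

\subsection{Preliminaries}

We use the following known facts.
\begin{enumerate}
\item[(F1)] If $S\subseteq T$, then $Q(S)\le Q(T)$, with equality if and only if $Y\perp\bbx_{T\setminus S}\mid\bbx_S$ \cite[Theorem~2.1]{ac}.
\item[(F2)] For disjoint sets, $C$ $d$-separates $A$ from $B$ if and only if it separates them in the moral graph of $\an(A\cup B\cup C)$~\cite{lauritzen}. Equivalently, no walk from $A$ to $B$ has all its colliders, and none of its non-colliders, in $C$~\cite{shachter}. Moreover, $d$-separation has the decomposition, weak union and intersection properties~\cite{pearl}.
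\item[(F3)] On a product of finite sets, each with at least two elements, the faithful distributions are dense among the Markov ones~\cite{meek,boeken}. Almost all parameters of a linear Gaussian model are faithful~\cite{sgs}.
\end{enumerate}

Let $Y',Y''$ be conditionally independent copies of $Y$ given $\bbx_S$, and let $U\sim\mu$ be independent of them. The law of total variance gives
\begin{equation}\label{resid}
R(S):=\int\var(1_{\{Y\ge t\}})\,d\mu(t)-Q(S)=\pp(Y'<U\le Y'').
\end{equation}

\begin{lmm}\label{strict}
Let the distribution be faithful.
\begin{enumerate}
\item[(a)] If $i,j\notin S$ are distinct, $Y\perp\bbx_j\mid\bbx_{S\cup i}$ and $Q(S\cup j)>Q(S)$, then $Q(S\cup i)>Q(S\cup j)$.
\item[(b)] Let $S\subsetneq M$. Then $q(S)>Q(S)$. If $j$ is outside and $Y\perp\bbx_j\mid\bbx_{S\cup N}$ for some $N\subseteq M$ with $|N|\le1$, then $Q(S\cup j)<q(S)$.
\item[(c)] Under the Markov gap, every run selects exactly $M$.
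\end{enumerate}
\end{lmm}
\begin{proof}
(a) By (F1), $Q(S\cup i)=Q(S\cup\{i,j\})\ge Q(S\cup j)$. Equality would give $Y\perp\bbx_i\mid\bbx_{S\cup j}$. By intersection $Y\perp\bbx_j\mid\bbx_S$, a contradiction.

(b) Either $M\setminus S$ contains a parent or child of $Y$, or it contains a parent of a child that lies in $S$. Such a node is $d$-connected to $Y$ given $S$, so $q(S)>Q(S)$. This also proves the second claim when $Q(S\cup j)=Q(S)$. Otherwise $N=\{i\}$ with $i\notin S$, and (a) applies.

(c) At each $S\subsetneq M$, the largest gain is positive and is attained only in $M$. At $S=M$, all gains vanish.
\end{proof}

\subsection{Proof of Theorems~\ref{compare} and~\ref{runs}}

In the next two lemmas, variables take values in finite sets, which we label by real numbers at the end.

\begin{lmm}\label{secret}
If $A$ does not screen $B$, there is a Markov distribution with finite support under which $Y$ is a function of $\bbx_B$ but not of $\bbx_A$.
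\end{lmm}
\begin{proof}
Let $W=\an(Y\cup B)$. Take a shortest path $Y=v_0,v_1,\dots,v_m\in B$ in $\mathcal G(B)$ that avoids $A$. It has no chord, so at most one of the neighbors of $v_k$ on the path is a parent of $v_k$. Node $v_k$ stores a bit $s_k$. This is a copy of that parent's bit if there is such a parent, and a fresh fair bit otherwise.

Let $K$ be the set of $k$ for which $v_{k-1}$ and $v_k$ are not adjacent in $D$. These steps cut the path into pieces without colliders, each of which carries one fresh bit. Put $d_k=s_{k-1}\oplus s_k$ for $k\in K$, where $\oplus$ is addition modulo $2$. Then $s_0$ is independent of $(d_k)_{k\in K}$, and $s_0=s_m\oplus\bigoplus_{k\in K}d_k$.

For $k\in K$, choose a common child $c_k\in W$ of $v_{k-1}$ and $v_k$, and let it compute $d_k$. Let $K_1=\{k\in K:c_k\in\an(B)\}$. Copy $d_k$ along a directed path from $c_k$ to $B$ if $k\in K_1$, and from $c_k$ to $Y$ otherwise. The value of each node is the list of bits it stores, possibly empty. This distribution is Markov to $D$, and $\bbx_A$ is a function of the $d_k$.

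If $Y\in\an(B)$, then $K_1=K$. So $\bbx_B$ determines every bit and hence $Y$. The value of $Y$ includes $s_0$, which is independent of $\bbx_A$.

If $Y\notin\an(B)$, then $Y$ has no child in $W$, so no other node uses its value. Replace that value by the single bit
\[
s_0\oplus\bigoplus_{k\in K\setminus K_1}d_k=s_m\oplus\bigoplus_{k\in K_1}d_k .
\]
This bit is fair, is independent of $\bbx_A$, and is a function of $\bbx_B$.
\end{proof}

\begin{lmm}\label{layers}
Let $\emptyset=B_0\subseteq B_1\subseteq\dots\subseteq B_r\subseteq[p]$. For each $t\ge1$, let $\mathcal A_t$ be a nonempty collection of sets that contain $B_{t-1}$ and do not screen $B_t$. Then some faithful distribution with finite support has $Q(B_t)>Q(A)$ for all $t$ and all $A\in\mathcal A_t$.
\end{lmm}
\begin{proof}
We can \emph{stack} independent draws from Markov distributions, by giving each node the list of its values. The result is again Markov. Stack the distributions of Lemma~\ref{secret} for the pairs $(A,B_t)$, $A\in\mathcal A_t$, and call the result $P_t$. Under $P_t$, the response is a function of $\bbx_{B_t}$, but not of $\bbx_A$ for any $A\in\mathcal A_t$. Order its values arbitrarily. Let $\pi_t\in(0,1)$ be the probability that two independent copies of it coincide.

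Now stack $N_1$ copies of $P_1$, then $N_2$ copies of $P_2$, and so on, with each $N_t\ge2$. Label the values of $Y$ by real numbers in lexicographic order, and put $\Pi_t=\prod_{s\le t}\pi_s^{N_s}$. In~\eqref{resid}, the triples $(Y'_k,U_k,Y''_k)$ belonging to different coordinates $k$ are independent.

For $S=B_t$, the lists $Y'$ and $Y''$ agree in their first $N_1+\dots+N_t$ coordinates. Any $U$ between them agrees with them there too. Hence $R(B_t)\le\Pi_t$.

For $S=A\in\mathcal A_t$, the lists $Y'$ and $Y''$ agree in their first $N_1+\dots+N_{t-1}$ coordinates, and $U$ agrees with them there with probability $\Pi_{t-1}$. Let $k$ and $k+1$ be the next two coordinates. The event
\[
Y'_k<U_k=Y''_k,\qquad U_{k+1}<Y''_{k+1}
\]
then forces $Y'<U<Y''$. Its probability is positive, because the response is not a function of $\bbx_A$ under $P_t$, and it depends only on $P_t$ and $A$. Let $\gamma_t>0$ be its minimum over $\mathcal A_t$. Then $R(A)\ge\gamma_t\Pi_{t-1}$. Choosing $N_t$ with $\pi_t^{N_t}<\gamma_t$ gives all the required inequalities.

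Finally, enlarge the state spaces so that each has at least two elements. With the convention $0/0=0$,
\[
R(S)=\sum_{y,x}\pp(Y=y)\,\frac{\pp(\bbx_S=x,Y<y)\,\pp(\bbx_S=x,Y\ge y)}{\pp(\bbx_S=x)}
\]
is continuous in the probability table. By (F3), the strict inequalities hold for some faithful distribution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{compare}]
Suppose $A$ screens $B$, and let $A'=A\cap\an(Y\cup B)$. By (F2), $Y\perp\bbx_{B\setminus A'}\mid\bbx_{A'}$. So $Q(B)\le Q(A'\cup B)=Q(A')\le Q(A)$. The second claim is Lemma~\ref{layers} with $r=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{runs}]
Consider step $t$ of a run, and let $H=\mathcal G(S_t)-S_{t-1}$. The gain is positive, so $Y$ and $j_t$ are connected in $H$. If the admissibility condition fails, Menger's theorem gives a third node $i$ that separates them in $H$. Since $i\in\an(Y\cup S_t)$, (F2) gives $Y\perp\bbx_{j_t}\mid\bbx_{S_{t-1}\cup i}$. By Lemma~\ref{strict}(a), $i$ has a larger gain than $j_t$, a contradiction.

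Conversely, for an admissible sequence, $S_t$ is screened neither by $S_{t-1}$ nor by any set $S_{t-1}\cup i$ with $i\in[p]\setminus S_t$. Apply Lemma~\ref{layers} to these sets, with $B_t=S_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{np}}
\begin{proof}
By Theorem~\ref{runs}, the question is whether an admissible sequence contains $j$. This problem is in NP. We reduce from satisfiability of a formula with $k$ variables and $m$ nonempty clauses.

Let $L=k+m+2$. Take parentless nodes $h,u_0,\dots,u_L$, and let $\pa(Y)=\{h,u_0\}$. The remaining nodes form layers $1,\dots,L$. A node in layer $r$ has the parents $u_{r-1}$ and $u_r$, and a third parent called its key.
\begin{itemize}
\item Layer $r\le k$ consists of the two literals of variable $r$. Their key is $h$.
\item Layer $k+1$ is a single node $g$, and layer $L$ is the single node $j$. Their key is $h$.
\item Layer $k+1+l$, for $1\le l\le m$, has one node for each literal of clause $l$. Its key is that literal.
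\end{itemize}

Suppose the formula has a satisfying assignment. Select one node per layer, in order: the false literals, then $g$, then a node with a true key for each clause, and finally $j$. When $z$ is selected in layer $r$, one available path is $z,u_{r-1},\dots,u_0,Y$. Another is $z,h,Y$, or $z,\ell,h,Y$ for an unselected literal $\ell$. So the sequence is admissible.

Conversely, take an admissible sequence containing $j$. For $k<r\le L$, let $z_r$ be its first node in a layer of index at least $r$. Nodes in these layers have no children, so they enter the ancestral set only by being selected.

Fix $r\ge k+2$, and let $r'\ge r$ be the layer of $z_r$. When $z_r$ is selected, all neighbors of $z_r$ and $u_{r'}$ in the moral graph lie in the family of $z_r$. The two paths to $Y$ must therefore leave that family from the key and from $u_{r'-1}$. So the key has not been selected, and a node of layer $r'-1$ has been. It follows that $r'=r$ and that $z_{r-1}$ strictly precedes $z_r$. In particular, $z_{k+1}=g$, and each clause has a literal that is still unselected when $g$ is selected.

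At that moment, the only literals in the ancestral set are the selected ones. One of the two paths from $g$ to $Y$ avoids $h$, so it uses every moral edge $u_{r-1}u_r$ with $r\le k$. Hence each variable has a selected literal. Declaring one such literal false for each variable satisfies all clauses.
\end{proof}

\subsection{Proof of Lemma~\ref{sample}}
\begin{proof}
At a set $S$, FOCI maximizes the statistic $T_n(Y,\bbx_i\mid\bbx_S)$ of~\cite{ac} over $i\notin S$, and continues if the maximum is positive. If some population gain at $S$ is positive, then $Y$ is not a function of $\bbx_S$. In this case \cite[Theorem~2.2]{ac} states that the statistic converges almost surely to $(Q(S\cup i)-Q(S))/R(S)$. For all large $n$, FOCI therefore continues at $S$ and adds a population maximizer. There are only finitely many sets $S$.
\end{proof}

\subsection{Proof of Theorem~\ref{gap}}

The following lemma is used again for Theorem~\ref{gauss}.

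\begin{lmm}\label{single}
Let $M\subseteq M'\subseteq[p]$, and call the nodes not in $M'\cup Y$ remote. Assume that
\begin{enumerate}
\item[(a)] no member of $M'$ has both a remote parent and a parent in $M'\cup Y$;
\item[(b)] no two members of $M'$ are joined by a path with at most one collider whose interior is nonempty and remote.
\end{enumerate}
Then each remote node $j$ is $d$-separated from $(M'\cup Y)\setminus N$ by some $N\subseteq M'$ with $|N|\le1$.
\end{lmm}
\begin{proof}
For remote $u$, let $N(u)$ be the set of nodes of $M'\cup Y$ reached from $u$ by a collider-free walk whose other nodes are remote. Such a walk can be shortened to a collider-free path. No remote node is adjacent to $Y$, so $N(u)\subseteq M'$.

Suppose $w\ne w'$ both lie in $N(u)$. Follow the path from $w$ toward $u$ until it first meets the path from $u$ to $w'$, and then follow the latter to $w'$. The meeting node is remote, and it is the only possible collider. This contradicts (b), so $|N(u)|\le1$.

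Take $N=N(j)$. If the claim fails, (F2) gives a walk from $j$ to $(M'\cup Y)\setminus N$ that is connecting given $N$. Stop it at its first node $z$ in that set. Since $z\notin N$, the walk visits a node $w$ with $N=\{w\}$, and each visit is a collider. The first visit shows that $w$ has a remote parent. After the last visit, the walk moves to a parent $u$ of $w$ and continues to $z$ without colliders. By (a), $u$ is remote. Then $N(u)$ contains both $w$ and $z$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gap}]
Condition (iii) fails exactly when one of the following is present:
\begin{enumerate}
\item[$(\alpha)$] an ear with ends $a,b$, nonempty interior and at most one collider;
\item[$(\beta)$] edges $j\to a\leftarrow b$, with $a,b\in M$ and $j$ outside.
\end{enumerate}
So (iii) implies (iv), by Lemma~\ref{single} with $M'=M$. Under (iv), weak union gives $Y\perp\bbx_j\mid\bbx_{S\cup N}$ for all $S\subseteq M$, and Lemma~\ref{strict}(b) gives (i). By Lemma~\ref{strict}(c), (i) implies (ii).

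Suppose now that (iii) fails. In case $(\alpha)$, let $j$ be the collider, or any interior node if there is no collider. In both cases, put $S=\ch(Y)\setminus\{a,b\}$ and $W=\an(Y\cup S\cup j)$.

We claim that $\ch(Y)\subseteq W$. In case $(\alpha)$, an end that is a child of $Y$ has no outside parent, so the ear is directed from that end to $j$. In case $(\beta)$, $a$ is not a child of $Y$. So it is a parent of $Y$ or of a child $c$ of $Y$, and $c\ne b$ by acyclicity. Thus $a\in W$, and so $b\in W$. This proves the claim.

It follows that $W$ contains $M$. In case $(\alpha)$ it also contains the ear, whose nodes are ancestors of $a$, $b$ or $j$. Hence $\mathcal G(S\cup j)-S$ has a cycle through $Y,a,j,b$. The members of $S$ in any order, followed by $j$, form an admissible sequence. By Theorem~\ref{runs}, (ii) fails.
\end{proof}

\subsection{Proof of Corollary~\ref{four}}
\begin{proof}
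Any two members of the family of $v$ are joined by a path in that family whose edges all point into $v$. Each member of $M$ lies in the family of some $v\in Y\cup\ch(Y)$, and all these families contain $Y$.

(a) Suppose $(\alpha)$ or $(\beta)$ is present, and let $\tau$ be the ear in $(\alpha)$ or the edge $b\to a$ in $(\beta)$. No edge of $\tau$ points into $Y\cup\ch(Y)$. By the observation above, $a$ and $b$ are also joined by a path in $M\cup Y$ whose edges point into at most two nodes, both in $Y\cup\ch(Y)$. The two paths form a cycle with at most three colliders, a contradiction. Theorem~\ref{gap} now gives the gap.

(b) By (a) and Lemma~\ref{strict}(c), all Markov boundaries are found exactly. For $v\in Y\cup\ch(Y)$, let $F_v$ be the family of $v$ with $Y$ removed. These sets cover $M$ and are cliques of the moral graph. Suppose two of them intersect or are joined by a moral edge. Then there is a closed walk without repeated edges, all of whose edges point into at most three nodes. It contains a cycle with at most three colliders, which is excluded. So the nonempty sets $F_v$ are the components formed in the second stage.

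A collider-free path between two parents of $Y$ would avoid $Y$ and close a cycle with one collider. Hence the members of $F_Y=\pa(Y)$ are pairwise independent. For a child $c$, the set $F_c$ is either a singleton or contains $c$ and a parent of $c$, which are dependent. Therefore $\pa(Y)$ is the only kept component with more than one member.
\end{proof}

\subsection{Proof of Theorem~\ref{gauss}}

In a Gaussian model, $Y'$ and $Y''$ in~\eqref{resid} have correlation $r=1-\var(Y\mid\bbx_S)/\var(Y)$. The bivariate orthant formula gives
\[
R(S)=\frac14-\frac1{2\pi}\arcsin\frac{1+r}2;
\]
see also~\cite{ansari}. So $Q(S)$ and $C(S):=1/\var(Y\mid\bbx_S)$ order the sets $S$ in the same way. Lemma~\ref{strict}(c) shows that (i) implies (ii).

\begin{proof}[Proof that (iii) implies (i)]
Let $W=\an(M\cup Y)$. Every $2$-relay lies in $W$. In Steps 1--3, $\tau$ is a $2$-relay with ends $a,b$ and top $t$.

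\medskip\noindent\emph{Step 1: every node $v\ne t$ of $\tau$ has exactly one parent in $D$.}
Let $v'\to v$ be the edge of $\tau$ into $v$, and suppose $v$ has another parent $u$. One of $v,v'$ is outside, so $u\ne Y$. Each remaining case gives a mixer.
\begin{itemize}
\item If $u$ is outside and not on $\tau$, we have (m2).
\item If $u\in M$ is not on $\tau$ and $v$ is an end, then the ear $u\to v$ and the edge $v'\to v$ give (m2).
\item If $u\in M$ is not on $\tau$ and $v$ is interior, then $u\to v\leftarrow v'$, continued along $\tau$, gives (m1).
\item If $u$ is on $\tau$, then $v'$ lies strictly between $u$ and $v$, by acyclicity. Replacing this segment by $u\to v$ gives an ear without colliders. With the edge $v'\to v$, it gives (m2).
\end{itemize}

\noindent\emph{Step 2: within $W$, the relay is attached only at its ends.}
Let $Z=\an(t)\setminus t$ if $t$ is interior, and $Z=\emptyset$ otherwise. All nodes of $Z$ are outside. Otherwise a shortest directed path from $M\cup Y$ to $t$ would start in $M$ and form a $3$-relay with $\tau$.

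Let $K$ be the union of $Z$ and the interior of $\tau$. We claim that every edge within $W$ that touches $K$ belongs to $\tau$ or has both ends in $Z\cup t$. For edges into $K$, this follows from Step 1.

Suppose an edge $z\to z'$ with $z\in K$ violates the claim. Extend it to a directed path $\rho$ that stops at its first node $c$ in $M$. The node $z'$ is not an ancestor of $t$: this holds by assumption if $z\in Z$, and by acyclicity otherwise. So after $z$, the path $\rho$ avoids $Z\cup t$. By Step 1, it also avoids the rest of $\tau$. If $z$ is on $\tau$, then $\tau\cup\rho$ is a $3$-relay with leaves $a,b,c$. If $z\in Z$, adding a directed path from $z$ to $t$ gives one. This proves the claim.

\medskip\noindent\emph{Step 3: if $w$ is interior to $\tau$ and $S\subsetneq M$, then $Q(S\cup w)<q(S)$.}
Factor the density of the variables in $W$ along $D$, and integrate out $Z$. By Steps 1 and 2, the interior of $\tau$ appears only in one factor for each edge of $\tau$ and, if $t$ is interior, in the marginal density of $\bbx_t$. Split these factors into those on the two sides of $w$. If $t=w$, assign the density of $\bbx_t$ to the side of $a$. After integrating out all variables except those in $M\cup Y\cup w$, the density is proportional to $e^{-E/2}$, where
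\[
E(x)=E_0(x_{M\cup Y})+E_1(x_a,x_w)+E_2(x_b,x_w)
\]
and each $E_k$ is a positive semidefinite quadratic form.

Consider the edge of $\tau$ at $w$ on the side of $a$. Changing the sign of its coefficient gives another linear Gaussian model. It replaces $E_1(x_a,x_w)$ by $E_1(x_a,-x_w)$ and leaves $E_0$ and $E_2$ unchanged. So for both $\sigma=1$ and $\sigma=-1$, the form
\[
E^\sigma(x)=E_0(x_{M\cup Y})+E_1(x_a,\sigma x_w)+E_2(x_b,x_w)
\]
is positive definite.

Given $\bbx_a$ and $\bbx_b$, the variable $\bbx_w$ is independent of the rest of $M\cup Y$. If $a$ or $b$ lies in $S$, Lemma~\ref{strict}(b) therefore finishes the step. Assume $a,b\notin S$. Conditioning a Gaussian restricts its quadratic form, and marginalizing minimizes it. Hence
\[
C(T)=\min\{E(x):x_Y=1,\ x_T=0\}\qquad(T\subseteq M\cup w).
\]
Let $x^a$ and $x^b$ be the minimizers for $T=S\cup a$ and $T=S\cup b$. If $x^a_w=0$, then $C(S\cup\{a,w\})=C(S\cup a)$. Thus $Y\perp\bbx_w\mid\bbx_{S\cup a}$, and Lemma~\ref{strict}(b) applies again. The case $x^b_w=0$ is the same.

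Otherwise, there are $\lambda\in(0,1)$ and $\sigma\in\{\pm1\}$ with
\[
\lambda x^a_w+(1-\lambda)\sigma x^b_w=0 .
\]
Define $z=\lambda x^a+(1-\lambda)x^b$ on $M\cup Y$, and $z_w=0$. This vector is feasible for $T=S\cup w$. Since $x^a_a=x^b_b=0$,
\begin{align*}
(z_a,z_w)&=\lambda\,\sigma(x^a_a,x^a_w)+(1-\lambda)\,(x^b_a,x^b_w),\\
(z_b,z_w)&=\lambda\,(x^a_b,x^a_w)+(1-\lambda)\,\sigma(x^b_b,x^b_w).
\end{align*}
Every quadratic form $F$ is even and satisfies
\[
\lambda F(u)+(1-\lambda)F(v)-F(\lambda u+(1-\lambda)v)=\lambda(1-\lambda)F(u-v).
\]
Applying this to $E_0$, $E_1$ and $E_2$ and adding, we obtain
\[
\lambda C(S\cup a)+(1-\lambda)C(S\cup b)-E(z)=\lambda(1-\lambda)E^\sigma(\xi).
\]
Here $\xi=x^a-x^b$ on $M\cup Y$, and $\xi_w=x^a_w-\sigma x^b_w\neq0$. The right side is positive. Hence
\[
C(S\cup w)\le E(z)<\max\{C(S\cup a),C(S\cup b)\},
\]
as required.

\medskip\noindent\emph{Step 4: the other outside nodes.}
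Let $M'$ consist of $M$ and the interior nodes of all $2$-relays. We check the hypotheses of Lemma~\ref{single}.

For (a), suppose $v\in M'$ has a remote parent and a parent $u\in M'\cup Y$. Then $u\ne Y$. By Step 1, $v$ is the top of every $2$-relay that contains it. By Step 2 and acyclicity, an edge within $W$ that leaves an interior node of a $2$-relay belongs to that relay. So $u$ is not such a node, and $u\in M$. If $v\in M$, we have (m2). Otherwise $v$ is an interior top with a parent in $M$, contrary to Step 2.

For (b), suppose a path $\pi$ of the excluded kind joins $w,w'\in M'$. We extend it to an ear without creating new colliders. If $w$ and $w'$ lie on a common $2$-relay, substitute $\pi$ for the segment between them. By Step 1, neither becomes a collider.

Otherwise, follow a $2$-relay from $w$ along a directed path to $M$, using the trivial path if $w\in M$. Do the same from $w'$. On each of these paths, every node after the first has a unique parent. If the paths met, tracing parents back would therefore put $w$ or $w'$ on the other path, and both on a common $2$-relay. So the paths are disjoint, and with $\pi$ they form an ear.

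In both cases, the ear has at most one collider and contains a remote node. If it has one collider, it is a mixer. If it has none, it is a $2$-relay, contrary to the definition of $M'$. This proves (b).

Now let $j$ be remote and $S\subsetneq M$. Lemma~\ref{single} and weak union give $Y\perp\bbx_j\mid\bbx_{S\cup N}$ for some $N\subseteq M'$ with $|N|\le1$. If $N\subseteq M$, then $Q(S\cup j)<q(S)$ by Lemma~\ref{strict}(b). Otherwise $N=\{w\}$, with $w$ interior to a $2$-relay. Then $Q(S\cup j)\le Q(S\cup w)<q(S)$, by (F1) and Step 3. Together with Step 3, this covers every outside node.
\end{proof}

\begin{proof}[Proof that (ii) implies (iii), and of the last assertion]
Fix a mixer or a $3$-relay. Let $I\subseteq M$ consist of the two ends of the ear or the three leaves of the relay, and put $\Sigma=\sum_{i\in I}\bbx_i$. We first allow zero coefficients and zero error variances.

\medskip\noindent\emph{The equations near $Y$.}
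For each $i\in I$ that is neither a parent nor a child of $Y$, choose a common child $c(i)$ of $i$ and $Y$. Let $S$ be the set of chosen children that are not in $I$. With independent standard normal errors $e_v$, set
\begin{align*}
Y&=\varepsilon\sum_{i\in I\cap\pa(Y)}\bbx_i+e_Y,\\
\bbx_c&=Y-\varepsilon\sum_{i:\,c(i)=c}\bbx_i+e_c &&(c\in S),\\
\bbx_c&=\varepsilon Y-\sum_{i:\,c(i)=c}\bbx_i+e_c &&(c\in I\cap\ch(Y)).
\end{align*}
Every other node has the equation $\bbx_v=e_v$, unless it is changed below. No equation of $Y$ or of a child of $Y$ will be changed.

Put $\kappa=1+|S|+\varepsilon^2|I\cap\ch(Y)|$. Completing the square in the factors of $Y$ and its children shows that, given all other variables, $Y$ is normal with variance $1/\kappa$ and mean $(\sum_{c\in S}\bbx_c+\varepsilon\Sigma)/\kappa$. Hence
\begin{equation}\label{sum}
\var(Y\mid\bbx_T)=\frac1\kappa+\frac{\varepsilon^2}{\kappa^2}\var(\Sigma\mid\bbx_T)\qquad(T\supseteq S).
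\end{equation}

\noindent\emph{The equations on the pattern.}
We arrange that, at $\varepsilon=0$, some outside node $j$ satisfies
\begin{equation}\label{win}
\var(\Sigma\mid\bbx_j)<\var(\Sigma\mid\bbx_i)\qquad(i\in M\setminus S).
\end{equation}
Nodes of $M\setminus(S\cup I)$ are independent of $\Sigma$, so it suffices to check $i\in I$. To copy a value along an edge means to use coefficient one and no error.

For (m1), let $j$ be the collider and $a,b$ the ends. On the part of the ear between $j$ and $a$, the top keeps its equation and the other nodes, except $j$, copy its value. If the top is not $a$, then $a$ is not a child of $Y$, and this only replaces $e_a$ by another independent standard normal variable. Do the same for $b$, and let $\bbx_j$ be the sum of its two parents on the ear. Then $\bbx_j=\Sigma$, while $(\bbx_a,\bbx_b)$ is nondegenerate. This gives~\eqref{win}.

For (m2), name the ends so that $v$ lies on the directed path from the top to $a$. Then $a$ has an outside parent, and so does $b$ unless it is the top. The top keeps its equation. All other nodes of the ear copy their parent on the ear, except that $\bbx_v$ is $\bbx_u$ minus the value of that parent. Then $\bbx_a=\bbx_u-\bbx_b$, where $\bbx_u=e_u$ is independent of $\bbx_b$. So $(\bbx_a,\bbx_b)$ is nondegenerate and $\bbx_u=\Sigma$. Thus~\eqref{win} holds with $j=u$.

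A $3$-relay is directed away from a unique root. Let $j$ be its node of degree three. Each leaf $i$ other than the root has an outside parent on the relay, and we let $\bbx_i$ be that parent's value plus $e_i$.
\begin{itemize}
\item If the root is outside, let all outside nodes of the relay copy it. Then $\var(\Sigma\mid\bbx_j)=3$, and $\var(\Sigma\mid\bbx_i)=4$ for each leaf $i$.
\item If the root is a leaf $a$, the other leaves are its descendants, so $\bbx_a=e_a$ at $\varepsilon=0$. Let its child on the relay equal $\bbx_a$ plus its own error, and let the other outside nodes of the relay copy that value. Then $\var(\Sigma\mid\bbx_j)=5/2$ and $\var(\Sigma\mid\bbx_a)=6$. For the other two leaves, $\var(\Sigma\mid\bbx_i)=3$.
\end{itemize}
In both cases~\eqref{win} holds.

\medskip\noindent\emph{The runs.}
At $\varepsilon=0$, we have $\bbx_c=Y+e_c$ for $c\in S$, and $(Y,\bbx_S)$ is independent of all other variables. So at each $S'\subsetneq S$, the nodes of $S\setminus S'$ have positive gain, and all other nodes have gain zero. Every variable has positive variance, and $\bbx_{S'\cup v}$ has a nonsingular covariance matrix for all $S'\subseteq S$ and $v\in[p]$. The conditional variances given these vectors are therefore continuous in the parameters near this point.

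Fix a small $\varepsilon>0$. By continuity, every run first selects $S$. By~\eqref{win}, continuity and~\eqref{sum}, node $j$ then has a strictly larger gain than every member of $M\setminus S$. So the next selected node is outside.

This conclusion rests on finitely many strict inequalities, which persist for all nearby parameters. These parameters include a nonempty open set with positive error variances. By (F3), that set contains faithful models, so (ii) fails.
\end{proof}

\end{document}
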